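# Learning the Optimal Controller of a Linear Periodic System From a Few Periods of Data: Sharp Local Minimax Rates

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines how accurately the optimal gain of an $n$-state continuous-time linear periodic (CTLP) system can be learned from $L$ periods of input/state data, with bounded inputs and small process noise. The plant lies in a small $C^k$ ball around a smooth controllable plant whose controllability matrices have constant ranks $r_i$, and the cost weights are smooth and positive definite. Let $j$ be the least integer with $r_j+L\ge n$. For $1\le j\le k$, the minimax error has order $\delta^{k/(k+j)}$ under disturbances bounded by $\delta$, and order $\sigma^{(2k+1)/(2k+2j+1)}$ under white noise of size $\sigma$. The lower bounds allow adaptive inputs and restarts, so they cover the off-policy value iteration of Pang and Jiang. One uninterrupted run attains them, but under white noise no deterministic open-loop experiment does. The worst-case error under bounded disturbances tends to zero if and only if $j\le k+1$.

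## I. Introduction

Adaptive dynamic programming replaces a model of the plant by a record of its inputs and states. For a time-invariant linear plant, every part of the record describes the same finitely many parameters. For a periodic plant, such as a rotor or the linearization along a periodic orbit, the unknowns are functions. Each of their values acts only once per period.

Pang and Jiang [1] developed an off-policy value iteration algorithm for CTLP systems with $C^1$ coefficients. Under excitation assumptions, their Theorem 2 gives gains uniformly close to the optimal one. The data are noise free, and the number of sampling intervals must grow with the number of Fourier basis functions. With a fixed sampling interval, higher accuracy therefore requires a longer experiment.

This raises the question of what any algorithm can achieve in a fixed number $L$ of periods. When $L<n$, the states recorded at a given phase do not span the state space. The missing directions must be borrowed from nearby phases, although a bounded input can move the state only slightly in a short time.

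We answer the question near any smooth controllable plant with constant controllability ranks. If the index $j$ above satisfies $1\le j\le k$, the best possible gain errors have orders
$$\delta^{\frac{k}{k+j}}\ \text{ (bounded disturbance)},\qquad \sigma^{\frac{k+1/2}{k+1/2+j}}\ \text{ (white noise)}.$$
The extra half derivative comes from placing probing pulses at random. We also settle the case $L\ge n$ and find the least $L$ for which the worst-case error vanishes with $\delta$. Section II formulates the problem, Section III gives the results, and Section IV applies them to the pendulum of [1].

Other learning algorithms for CTLP systems appear in [2], [3], and excitation conditions for periodic systems in [4], [5]. To our knowledge, none comes with a minimax lower bound for experiments of fixed length. For time-invariant plants, shortest noise-free experiments are known [6], the controllability index governs sample complexity [7], and having fewer trajectories than states can degrade learning [8]. Those models have finitely many parameters, whereas here the number of periods changes the exponent of the noise level.

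The proofs borrow the consistent-model viewpoint of [9], the controllability theory of [10], [11], and the van Trees argument [12], used here in a direction that depends on the data. The half derivative is the gain that Bakhvalov found in randomized quadrature [13].

**Notations**: $|\cdot|$ is the Euclidean or induced norm, and $\|f\|_k=\max_{i\le k}\sup_t|f^{(i)}(t)|$. Smooth means $C^\infty$. $X^\dagger$ is the Moore–Penrose inverse and $\sigma_n(X)$ the $n$th largest singular value. The phase of $t$ is $t\bmod T$. We fix a smooth $\chi\ge0$ supported in $(0,1)$ with $\int\chi=1$. Positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $p_0,Q,R,k,\tau,\rho$ below.

## II. Problem Formulation and Preliminaries

Consider
$$\dot x=A(t)x+B(t)u+w,\qquad x\in\mathbb R^n,\ u\in\mathbb R^m,\tag{1}$$
where the plant $p=(A,B)$ has known period $T$ and transition matrix $\Phi$. The cost is $\int_0^\infty(x^TQx+u^TRu)\,dt$, with $Q,R$ known, smooth, $T$-periodic and positive definite. For a stabilizable plant and $w=0$, the optimal control is $u=-K_px$. Here $K_p=R^{-1}B^TP_p$, and $P_p>0$ is the stabilizing periodic solution of
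$$-\dot P=A^TP+PA-PBR^{-1}B^TP+Q\tag{2}$$
(see [1, Lemma 1]).

Put $G_0=B$, $G_{i+1}=AG_i-\dot G_i$ and $\mathcal C_i=[G_0,\dots,G_{i-1}]$. Then
$$\frac{d^i}{dt^i}\big[\Phi(0,t)B(t)\big]=(-1)^i\Phi(0,t)G_i(t).\tag{3}$$

**Assumption 1.** The nominal plant $p_0=(A_0,B_0)$ is smooth, its ranks $r_i=\operatorname{rank}\mathcal C_i(t)$ do not depend on $t$, and $r_n=n$. The true plant belongs to $\mathcal P=\{p:\|p-p_0\|_k\le\rho\}$, where $k\ge1$.

Every controllable time-invariant plant qualifies as $p_0$. By (3), $p_0$ is controllable on every interval. We set $r_0=0$ and $P_0=P_{p_0}$.

**Definition 1.** A *learner* with budget $\tau\ge T$ performs finitely many runs of total duration at most $\tau$. Each run starts at phase $0$ from a state of norm at most $1$. The learner observes $x$ continuously. It causally chooses the initial states, the run lengths and a measurable input with $|u|\le1$, and it returns a bounded periodic gain $\hat K$. It knows $\mathcal P$ and the noise level.

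After scaling the signals, this includes Algorithm 1 of [1] with the restarts of [1, Remark 3]. Throughout, $\rho>0$ is fixed and sufficiently small in terms of $p_0,Q,R,k,\tau$, and
$$L=\lfloor\tau/T\rfloor,\qquad j=\min\{i\ge0:\ r_i+L\ge n\}.$$

For bounded disturbances, we consider deterministic learners that produce a unique record for each $(p,w)$, and put
$$\mathcal E_b(\delta)=\inf_{\text{learner}}\ \sup_{p\in\mathcal P,\ |w|\le\delta}\|\hat K-K_p\|_0 .$$
For white noise, $w\,dt=\sigma\,dW$ with $W$ a standard Brownian motion, solutions are weak, and learners may randomize. Put $W^*=\sup_{t\le\tau}|W(t)|$ and
$$\mathcal E_w(\sigma)=\inf_{\text{learner}}\ \sup_{p\in\mathcal P}\big(\mathbb E\|\hat K-K_p\|_0^2\big)^{1/2}.$$

**Fact 1.** The drift in (1) has linear growth, so Girsanov's theorem applies [14, Sec. 3.5]. With $e=\Delta_Ax+\Delta_Bu$, the log-likelihood ratio of $p_0+(\Delta_A,\Delta_B)$ to $p_0$ is
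$$\sigma^{-2}\int e^T\big(dx-(A_0x+B_0u)dt\big)-\tfrac12\sigma^{-2}\int|e|^2dt ,$$
and the Kullback–Leibler divergence is $\frac12\sigma^{-2}\mathbb E\int|e|^2dt$. Suppose the gains of $M+1$ plants are pairwise $\epsilon$ apart. The worst root-mean-square error is at least $c\epsilon$ if $M=1$ and the divergence is at most $C$, or if $M\ge2$ and all divergences from the first plant are at most $\frac1{10}\log M$ [15, Theorems 2.2 and 2.5].

**Fact 2.** For $p_0$, let $\mathcal N_i(t)$ be the left kernel of $\mathcal C_i(t)$, with $\mathcal N_0$ the space of all row vectors. Put $D\gamma=\dot\gamma+\gamma A_0$. Along noise-free trajectories, $\frac d{dt}(\gamma x)=(D\gamma)x+\gamma B_0u$. If $i\ge1$ and $\gamma$ takes values in $\mathcal N_i$, differentiating $\gamma G_q=0$ gives $(D\gamma)G_q=\gamma G_{q+1}$ for $q<i$. Hence $D\gamma$ takes values in $\mathcal N_{i-1}$, and $D\gamma(t)\in\mathcal N_i(t)$ if and only if $\gamma(t)\in\mathcal N_{i+1}(t)$.

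The next lemma describes how the gain depends on the plant. Define the linear functional $f(K)=\int_0^{T/2}\operatorname{tr}(RKB_0)\,dt$.

**Lemma 1.** On some $\|\cdot\|_0$-ball $\mathcal B$ of bounded measurable periodic plants around $p_0$, the map $p\mapsto K_p$ has bounded first and second derivatives. Its derivative $K_p'$ has the following properties.

a) $\big\|K_p'(\Delta_A,\Delta_B)-R^{-1}\Delta_B^TP_p\big\|_0\le C\sup_{0\le t\le T}\big|\int_0^t\Delta_A\big|+C\int_0^T|\Delta_B|$.

b) If $p=p_0$ on $[0,T/2]$, and $S=S^T\ge0$ is periodic and vanishes there, then $f\big(K_p'(P_p^{-1}S,0)\big)\ge c\int_0^T\operatorname{tr}S$.

*Proof.* See the Appendix. ∎

We take $\rho$ smaller than half the radius of $\mathcal B$.

## III. Limits of Learning From a Fixed Number of Periods

We first construct perturbations that change the gain by $h^k$ but change the recorded dynamics by only $h^{k+j}$. We then design an experiment from which nothing larger can hide. The main theorems combine the two constructions.

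Cut each run at the multiples of $T$, and call the pieces *passes*. Fix a closed interval $I\subset(\tau/(L+1),T)$ of positive length, so that $I\subset(T/2,T)$. A pass that reaches $I$ lasts longer than $\tau/(L+1)$. Thus **at most $L$ passes meet $I$**, however often the learner restarts. Divide $I$ into *windows* of length $h$, discarding any remainder.

**Lemma 2.** Let $j\ge1$ and let $h$ be small. There are $M\le C/h$ smooth symmetric matrix functions $E_i$, supported in $I$ and extended periodically, with the following properties. Write $S_\theta=\sum\theta_iE_i$ and $p_\theta=(A_0+P_0^{-1}S_\theta,B_0)$. For a constant $c_0>0$ independent of $h$, put
$$\mathcal V=\Big\{v\in[-1,1]^M:\ S_v\ge0,\ \int_0^T\operatorname{tr}S_v\ge c_0h^k\Big\}.$$

a) For $\theta\in[-1,1]^M$, we have $p_\theta\in\mathcal P$ and $\|S_\theta\|_0\le Ch^k$. For $v\in\mathcal V$, the directional derivative in $\theta$ satisfies $\partial_vf(K_{p_\theta})\ge ch^k$.

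b) On each window, let $L$ noise-free trajectories of $p_0$ be given, with $|u|\le1$ and initial norms at most $X$. Then some $v\in\mathcal V$ satisfies $|S_vx|\le C(1+X)h^{k+j}$ along all of them.

*Proof.* By the definition of $j$, $d=n-r_{j-1}\ge L+1$. On $I$, let the rows of $\Pi(t)$ be a smooth orthonormal basis of $\mathcal N_{j-1}(t)$. Put $\nu=L(j-1)$. The $E_i$ belonging to the window $[s,s+h]$ are
$$\epsilon h^k\chi\Big(\frac{t-s}h\Big)\Big(\frac{t-s}h\Big)^q\,\Pi^TH\Pi,\qquad 0\le q\le2\nu,$$
where $H$ runs through a fixed basis of the symmetric $d\times d$ matrices. For a small constant $\epsilon$, this gives $p_\theta\in\mathcal P$ and $\|S_\theta\|_0\le Ch^k$. Lemma 1 gives $\partial_vf(K_{p_\theta})\ge cc_0h^k-Ch^{2k}$, which proves a).

For b), fix a window and put $y_\ell=\Pi x_\ell$. By Fact 2, $y_\ell^{(q)}=(D^q\Pi)x_\ell$ for $q\le j-1$. So $y_\ell^{(j-1)}$ has Lipschitz constant $C(1+X)$, and $y_\ell$ is within $C(1+X)h^j$ of a vector polynomial $\tilde y_\ell$ of degree at most $j-1$.

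We seek an $\mathbb R^d$-valued polynomial $\eta$ of degree at most $\nu$ with $\eta^T\tilde y_\ell\equiv0$ for every $\ell$. There are $L(\nu+j)=L(\nu+1)+\nu$ homogeneous equations and at least $(L+1)(\nu+1)$ unknowns. Hence a solution exists with $\max|\eta|=1$ on the window. By equivalence of norms, its coefficients in $(t-s)/h$ are bounded, and $\int\chi(\frac{t-s}h)|\eta|^2dt\ge ch$.

On each window take
$$S_v=c\epsilon h^k\chi\Big(\frac{t-s}h\Big)\Pi^T\eta\eta^T\Pi,$$
with $c$ small enough that $v\in[-1,1]^M$. Summing over the windows gives $v\in\mathcal V$ for a suitable $c_0$. Finally, $\eta^T\Pi x_\ell=\eta^T(y_\ell-\tilde y_\ell)$ gives the bound on $S_vx_\ell$. ∎

The matching experiment is built on the following trajectory.

**Lemma 3.** The plant $p_0$ has a smooth noise-free trajectory $(\bar x,\bar u)$ on $[0,LT]$, with $|\bar x(0)|\le1$ and $|\bar u|\le1/3$, such that
$$\operatorname{rank}\big[\mathcal C_j(t),\bar x(t),\bar x(t+T),\dots,\bar x(t+(L-1)T)\big]=n,\qquad 0\le t\le T.\tag{4}$$

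*Proof.* See the Appendix. ∎

Let $b=2mj+2$ and $h=T/(3bN)$, with $N$ a large integer. Divide time into *slots* of length $h$, and divide the period into *cells* $T_i=[3bih,3b(i+1)h)$, $0\le i<N$. The *pulse* on a slot $[s,s+h]$ with coefficient $\alpha=(\alpha_0,\dots,\alpha_{j-1})\in\mathbb R^{mj}$ is the input
$$\sum_{q<j}h^{j-1-q}\chi^{(q)}\Big(\frac{t-s}h\Big)\alpha_q .$$

Let $e_1,\dots,e_{mj}$ be the unit vectors of $\mathbb R^{mj}$, and put $e_0=e_{mj+1}=0$. A *block* consists of $b$ consecutive slots, numbered from $0$. Its even slots are idle, and slot $2a+1$ carries the pulse with coefficient $\kappa(e_{a+1}-e_a)$. Here $\kappa>0$ is a small constant.

The experiment is one run of length $LT$, with
$$x(0)=h^j\bar x(0),\qquad u=h^j\bar u+\text{pulses}+u_f,\qquad u_f=\frac{(\sin\Omega t,\dots,\sin m\Omega t)^T}{3\sqrt m}.\tag{5}$$
Blocks occur only in the last pass. For $0\le i\le N-2$, block $i$ starts at phase $s_i=(3bi+U_i)h$. The offsets $U_i\in\{0,\dots,3b-1\}$ are chosen so that blocks do not overlap. For small $\kappa$ and $h$, we have $|u|\le1$.

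The *observation slots* $J_{i,a}=[t_{i,a},t_{i,a}+h]$ of block $i$ are its idle slots and the slot starting at phase $s_i$ in each earlier pass. The phase of $t_{i,a}$ is $s_i+o_ah$, where $0\le o_a<b$ does not depend on $i$. Let $x^\circ$ be the response of $p$ to (5) without $u_f$ and without noise. Let $Z_i$ have columns $z_{i,a}=h^{-j}x^\circ(t_{i,a})$. The *moments* of a vector differential $dr$ in block $i$ are
$$\mathcal M_i(dr)=\Big(h^{-j-1}\int_{J_{i,a}}\Big(\frac{t-t_{i,a}}h\Big)^q dr\Big)_{a,\ 0\le q<k}.$$

**Lemma 4.** Let $j\le k$. For small fixed $\kappa$ and all small $h$, the following hold uniformly in $p\in\mathcal P$ and the offsets.

a) $|Z_i|\le C$, $\sigma_n(Z_i)\ge c$, $|Z_{i+1}-Z_i|\le Ch$, and $|h^{-j}x^\circ-z_{i,a}|\le Ch$ on $J_{i,a}$.

b) If $|x-x^\circ|\le h^{j+1}$ and $Y$ is an $n\times n$ polynomial in the phase of degree less than $k$, then
$$\max_{|t-s_i|\le12bh}|Y(t)|\le C\,|\mathcal M_i(Yx\,dt)|.$$

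*Proof.* See the Appendix. ∎

Under white noise we use the following estimator. Step 4 fits $A$ locally. Step 5 estimates the integral of the remaining error by inverse-probability weighting.

**Algorithm 1: Randomized probing.**

1. Put $g=(\sigma^2\log\frac1\sigma)^{1/(2k+1)}$ and $\Omega=\sigma^{-2}$. Take $h\asymp\sigma^{2/(2k+2j+1)}$ if $j\ge1$, and $h\asymp g$ if $j=0$.
2. Draw independent fair bits $\beta_i$ and independent uniform $V_i\in\{0,\dots,b-1\}$. Apply (5) with $U_i=b(\beta_i+\beta_{i+1})+V_i$.
3. Put $\hat B(t)=18m\int_0^T\phi_g(t-s)\,dx(s)\,u_f(s)^T$. Here $\phi_g$ is the periodization of $g^{-1}\phi(\cdot/g)$, where $\phi$ is smooth and compactly supported, with integral $1$ and vanishing moments of orders $1,\dots,k-1$.
4. Write $dr_Y=dx-(Yx+h^j\hat B\bar u)dt$. Let $Y_i$ minimize $|\mathcal M_i(dr_Y)|$ over polynomials of degree less than $k$. Put $\tilde A=Y_{\max(i-3,0)}$ on $T_i$.
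5. Put $\hat A=\tilde A+\Lambda_i/(3bh)$ on $T_i$, where for $j\ge1$ and $3\le i\le N-2$,
$$\Lambda_i=\frac1{\omega(U_i)}\Big[\int_{J_{i,a}}dr_{\tilde A}\Big]_a\,\big[x(t_{i,a})\big]_a^\dagger ,$$
and $\Lambda_i=0$ otherwise. The brackets have columns indexed by $a$, and $\omega$ is the probability mass function of $U_i$.
6. Return $K_{(\hat A,\hat B)}$ if $(\hat A,\hat B)\in\mathcal B$, and $K_{p_0}$ otherwise.

In Step 2, $s_{i+1}-s_i\ge(b+1)h$, so the blocks do not overlap. Also $\omega\ge1/(4b)$ on $\{0,\dots,3b-1\}$.

We can now state the main results. They hold under Assumption 1, with $\rho$ as above, for all sufficiently small $\delta,\sigma>0$. Their proofs are in the Appendix.

**Theorem 1.** For every $j$, $\mathcal E_b(\delta)\ge c\,\delta^{k/(k+j)}$. If $j\le k$, then
$$\mathcal E_b(\delta)\asymp\delta^{k/(k+j)}.$$

**Theorem 2.**

a) If $1\le j\le k$, then
$$\mathcal E_w(\sigma)\asymp\sigma^{(2k+1)/(2k+2j+1)},$$
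and Algorithm 1 attains this rate. The lower bound also holds for $j=k+1$.

b) Let $j\ge1$. If the inputs, initial states and run lengths are deterministic and fixed in advance, the worst root-mean-square error is at least $c\,\sigma^{k/(k+j)}$.

c) If $j=0$, then $\mathcal E_w(\sigma)\asymp(\sigma^2\log\frac1\sigma)^{k/(2k+1)}$, and Algorithm 1 attains this rate.

**Theorem 3.** $\mathcal E_b(\delta)\to0$ as $\delta\to0$ if and only if $L\ge n-r_{k+1}$, that is, $j\le k+1$. Otherwise $\mathcal E_b(0)>0$.

**Remark 1.** By Theorem 1, the guaranteed error is proportional to the disturbance exactly when $L\ge n$. In that case Theorem 2c) gives the classical rate for estimating the function $B$. For $L<n$ and $j\le k$, the error in $A$ dominates instead.

**Remark 2.** Sums of sinusoids are suggested for exploration in [1, Remark 2]. For $1\le j\le k$, Theorem 2b) shows that every deterministic probing signal loses a power of $\sigma$, even if it is tuned to the noise level.

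## IV. Application to the Triple Inverted Pendulum

The pendulum in [1, Sec. IV] has $n=6$, $m=3$, $T=2\pi$ and
$$\mathcal C_2=\begin{bmatrix}0&B_2\\B_2&A_{22}B_2\end{bmatrix},\qquad\det B_2=1 .$$
Hence $r_1=3$ and $r_2=6$ for every smooth periodic load. Table I lists the resulting orders. The case $k=1$ is the smoothness assumed in [1].

**Table I. Minimax gain error near the pendulum**

| $L$ | $j$ | $\mathcal E_b$, $k=1$ | $\mathcal E_w$, $k=1$ | $\mathcal E_b$, $k=2$ | $\mathcal E_w$, $k=2$ |
|---|---|---|---|---|---|
| 1–2 | 2 | $\ge c\delta^{1/3}$, tends to $0$ | $\ge c\sigma^{3/7}$ | $\delta^{1/2}$ | $\sigma^{5/9}$ |
| 3–5 | 1 | $\delta^{1/2}$ | $\sigma^{3/5}$ | $\delta^{2/3}$ | $\sigma^{5/7}$ |
| $\ge6$ | 0 | $\delta$ | $(\sigma^2\log\frac1\sigma)^{1/3}$ | $\delta$ | $(\sigma^2\log\frac1\sigma)^{2/5}$ |

The successful learning trials in [1] use about 25 periods. Six periods already give the best exponents available at any fixed duration, and no algorithm reaches them with five. This comparison concerns exponents only, since the constants have not been evaluated.

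## V. Conclusion

Near a smooth controllable plant with constant controllability ranks, the accuracy of learning from $L$ periods is governed by the index $j$ and the smoothness $k$. Matching bounds hold for $j\le k$ in both noise models, and the worst-case error has a positive floor for $j\ge k+2$. The lower bounds persist on any larger class of plants. The upper bounds are local, and they use a nominal model and exact state observations. The exact rates at $j=k+1$ remain open.

## Appendix

### A. Proof of Lemma 1

Equation (2) is polynomial in $(p,P)$, with $p$ bounded and $P$ periodic and Lipschitz. Its derivative in $P$ at $(p_0,P_0)$ is the periodic Lyapunov operator of a stable closed loop, which is invertible. The implicit function theorem gives a smooth solution map on a small ball, where the closed loops remain uniformly stable.

Let $\Psi$ be the closed-loop transition matrix, and put $\Delta=\Delta_A-\Delta_BK_p$. Differentiating (2) gives $K_p'=R^{-1}(\Delta_B^TP_p+B^TX)$, where
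$$X(t)=\int_t^\infty\Psi(s,t)^T(\Delta^TP_p+P_p\Delta)(s)\,\Psi(s,t)\,ds .$$
Integrate the terms containing $\Delta_A$ by parts. Since $P_p$ is Lipschitz and $\Psi$, $\partial_s\Psi$ decay exponentially, a) follows.

In b), $\Delta^TP_p+P_p\Delta=2S$. Hence $X(T/2)\ge0$ and $\operatorname{tr}X(T/2)\ge c\int_0^T\operatorname{tr}S$. Also $f(K_p')=\operatorname{tr}(X(T/2)\mathcal W)$, where
$$\mathcal W=\int_0^{T/2}\Psi(T/2,t)B_0B_0^T\Psi(T/2,t)^Tdt .$$
Feedback preserves controllability, so $\mathcal W>0$ at $p_0$. By continuity, $\mathcal W\ge cI_n$ on a small ball. ∎

### B. Proof of Lemma 3

We first construct Brunovský coordinates that are periodic up to sign. Specifically, we find smooth rows $\gamma_a$ and integers $\nu_a\ge1$ such that $\gamma_a(t+T)=\varepsilon_a\gamma_a(t)$, $\varepsilon_a=\pm1$, and
$$\{D^q\gamma_a(t):0\le q<\nu_a-i\}\ \text{ is a basis of }\mathcal N_i(t)\ \text{ for every }i .$$

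Use downward induction from $\mathcal N_n=0$. At level $i$, the rows $D^{\nu_a-i-1}\gamma_a$ from the chains already chosen lie in $\mathcal N_i$. By Fact 2 they are independent modulo $\mathcal N_{i+1}$. Take the orthogonal complement in $\mathcal N_i$ of these rows and $\mathcal N_{i+1}$. It is a smooth real vector bundle over the circle, hence a sum of line bundles, so it has a basis that is periodic up to signs. Add this basis as new rows $\gamma_a$ with $\nu_a=i+1$.

Choose disjoint sets $\Sigma_a\subset\mathbb R$ of sizes $\max(\nu_a-j,0)$. Their total size is $n-r_j\le L$. Put $y_a(t)=\sum_{\mu\in\Sigma_a}e^{\mu t}$, and define $\bar x$ by $(D^q\gamma_a)\bar x=y_a^{(q)}$ for $q<\nu_a$. Differentiation shows that $\mathcal N_1$ annihilates $\dot{\bar x}-A_0\bar x$. Thus $\bar x$ is the response to the smooth input $\bar u=B_0^\dagger(\dot{\bar x}-A_0\bar x)$. Moreover,
$$D^q\gamma_a(t)\,\bar x(t+\ell T)=\sum_{\mu\in\Sigma_a}\mu^q\,e^{\mu t}\,(\varepsilon_ae^{\mu T})^\ell .$$

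Take the rows $(a,q)$ with $q<\nu_a-j$ and the columns $0\le\ell<L$. This matrix is the product of an invertible block-diagonal Vandermonde matrix, an invertible diagonal matrix, and an $(n-r_j)\times L$ Vandermonde matrix with distinct nodes. It therefore has full row rank. So no nonzero element of $\mathcal N_j(t)$ annihilates all the $\bar x(t+\ell T)$, which is (4). Scaling gives the required bounds. ∎

### C. Proof of Lemma 4

Let $\bar x_p$ be the response of $p$ to $\bar x(0)$ and $\bar u$. For small $\rho$, the matrix (4) formed with $p$ and $\bar x_p$ has $\sigma_n\ge c$. By (3) and integration by parts, a pulse on $[s,s+h]$ changes $h^{-j}\Phi(0,t)x^\circ(t)$ by
$$\int_0^1F(s+h\theta)\chi(\theta)\,d\theta\ \alpha,\qquad F(t)=\Phi(0,t)\mathcal C_j(t).\tag{6}$$
These two statements require only $j\le k+1$.

For $j\le k$, $F$ is Lipschitz. The coefficients in a block sum to zero, so a complete block contributes $O(\kappa h)$. In idle slot $2a$ of block $i$, therefore,
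$$h^{-j}x^\circ=\bar x_p(s_i+(L-1)T)+d_i+\kappa\,\mathcal C_j(s_i)e_a+O(h).$$
The effect $d_i$ of earlier blocks satisfies $|d_i|\le C\kappa$ and $|d_{i+1}-d_i|\le Ch$, with $C$ independent of $\kappa$. In the observation slot of pass $\ell<L$, we have $h^{-j}x^\circ=\bar x_p(s_i+(\ell-1)T)+O(h)$. Subtract the column of idle slot $0$ from the other idle columns and compare with (4). Fixing $\kappa$ small and then taking $h$ small proves a).

For b), first replace $x$ by $h^jz_{i,a}$ on $J_{i,a}$. The $k$ moments determine the polynomial $Yz_{i,a}$. After rescaling time by $h$, equivalence of norms shows that they bound it on $|t-s_i|\le12bh$. They then bound $Y$, because $\sigma_n(Z_i)\ge c$. Restoring $x$ changes the moments by at most $Ch\max|Y|$, which is absorbed for small $h$. ∎

### D. Proof of Theorem 1

*Lower bound.* Run any learner on $p_0$ with $w=0$. Its record satisfies $|x|\le C$.

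For $j\ge1$, apply Lemma 2 to the passes that meet $I$, continuing unfinished passes with zero input. With $h=(c\delta)^{1/(k+j)}$, we obtain $v\in\mathcal V$ such that $|P_0^{-1}S_vx|\le\delta$ on the whole record. The plant $p_v$ with $w=-P_0^{-1}S_vx$ produces the same record, and hence the same $\hat K$. Integrating Lemma 2a) from $0$ to $v$ gives $\|K_{p_v}-K_{p_0}\|_0\ge ch^k$. The learner errs by at least half of this on one of the two plants.

For $j=0$, replace $S_v$ by $c\delta I_n$ times a fixed bump in $I$, and use Lemma 1b).

*Upper bound.* Apply (5) with $U_i=0$, $h\asymp\delta^{1/(k+j)}$ and $\Omega=\delta^{-2}$. Return the optimal gain of any plant in $\mathcal P$ consistent with the record and with $|w|\le\delta$. Its difference from the true plant satisfies
$$|\Delta_Ax+\Delta_Bu|\le2\delta\quad\text{a.e.}$$

Multiply the vector on the left by $u_f^T$ and average over an interval of length $2\pi/\Omega$. The mean of $u_fu_f^T$ is $I_m/(18m)$. Both $\Delta_B$ and $\Delta_Ax+\Delta_B(u-u_f)$ have Lipschitz constant $C/h$. Hence $\|\Delta_B\|_0\le C(\delta+1/(\Omega h))\le C\delta$. Since $|x-x^\circ|\le C(\delta+1/\Omega)$, we get
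$$\|\Delta_B\|_0+\sup|\Delta_Ax^\circ|\le C\delta.\tag{7}$$

Let $Y$ be the Taylor polynomial of $\Delta_A$ of degree $k-1$ at $s_i$. Then $|Yx^\circ|\le Ch^{k+j}$ on the observation slots of block $i$. Lemma 4b) gives $|\Delta_A|\le Ch^k$ within $12bh$ of each $s_i$, hence everywhere. Lemma 1 completes the proof. ∎

### E. Proof of Theorem 2

*Lower bound in a).* Let $1\le j\le k+1$ and $\sigma^2=h^{2k+2j+1}$. Give $\theta\in[-1,1]^M$ the prior density $\prod_i\cos^2(\pi\theta_i/2)$, and run any learner on $p_\theta$. Include its random seed in the record. By Fact 1, the log-likelihood is quadratic in $\theta$. Its Hessian is $-\mathcal J$, where
$$v^T\mathcal Jv=\sigma^{-2}\int|P_0^{-1}S_vx|^2dt .$$
Let $v$ minimize $|v|^2+v^T\mathcal Jv$ over the compact convex set $\mathcal V$. The minimizer is unique and continuous in $\mathcal J$, so it is a measurable function of the record.

Gronwall's inequality gives $|x|\le C(1+W^*)$. On each window, compare each pass with the noise-free trajectory of $p_0$ that has the same input and starting state. They differ by at most $C(h^{k+1}+\sigma)(1+W^*)\le Ch^j(1+W^*)$. Lemma 2b) therefore supplies $v'\in\mathcal V$ with $|S_{v'}x|\le Ch^{k+j}(1+W^*)$ on the record. By minimality,
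$$\mathbb E\,v^T\mathcal Jv\le M+C\sigma^{-2}h^{2k+2j}\le C/h.\tag{8}$$

Condition on the record, so that $v$ and $\hat K$ are fixed, and let $\psi$ be the posterior density. Both $\psi$ and its gradient vanish on the boundary of the cube. Integration by parts gives
$$\int\big(f(\hat K)-f(K_{p_\theta})\big)\partial_v\psi\,d\theta=\int\psi\,\partial_vf(K_{p_\theta})\,d\theta\ge ch^k$$
and
$$\int\frac{(\partial_v\psi)^2}{\psi}=-\int\psi\,\partial_v^2\log\psi\le v^T\mathcal Jv+\frac{\pi^2}2\int\psi\sum_i\sec^2\frac{\pi\theta_i}2 .$$
The last term has expectation $\pi^2M\le C/h$. Take expectations and apply (8) and the Cauchy–Schwarz inequality. This gives $\mathbb E\big(f(\hat K)-f(K_{p_\theta})\big)^2\ge ch^{2k+1}$, and the claim follows from $|f(K)|\le C\|K\|_0$.

*Part b).* Apply Lemma 2 to the noise-free record of $p_0$, with $h=\sigma^{1/(k+j)}$. Now $v$ is deterministic. The noisy state of $p_0$ differs from this record by $O(\sigma W^*)$. Hence the divergence between $p_0$ and $p_v$ is at most $C\sigma^{-2}h^{2k}(h^j+\sigma)^2\le C$. Their gains are $ch^k$ apart, so Fact 1 applies.

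*Lower bound in c).* Fix a nonzero $n\times m$ matrix $H$. Consider $p_0$ and the $M\asymp1/g$ plants obtained by adding one of the disjoint bumps $\epsilon g^k\chi(t/g-i)H$ to $B_0$. For small $\epsilon$ they lie in $\mathcal P$. By Lemma 1, each gain changes by $R^{-1}\Delta_B^TP_0+O(g^{k+1})$, so the gains are pairwise $c\epsilon g^k$ apart. The divergences are at most $C\epsilon^2g^{2k+1}/\sigma^2\le\frac1{10}\log M$. Fact 1 applies again.

*Upper bounds.* Let $j\le k$, and note that $\sigma\le Ch^{k+j+1/2}$. The error of Algorithm 1 is always bounded. Lemma 1a) and Taylor's formula give
$$\|\hat K-K_p\|_0\le C\Big(\sup_{0\le t\le T}\Big|\int_0^t(\hat A-A)\Big|+\|\hat A-A\|_0^2+\|\hat B-B\|_0\Big).\tag{9}$$
This also holds when $(\hat A,\hat B)\notin\mathcal B$, because the right side is then bounded below.

*Step 1: the estimate of $B$.* Substitute (1) into the definition of $\hat B$. The error has four parts.

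- The mean of $u_fu_f^T$ produces $\phi_g*B=B+O(g^k)$.
- The oscillating part of $u_fu_f^T$ and the terms $Ax^\circ+B(u-u_f)$ contribute $O((g^{-1}+h^{-1})/\Omega)=O(\sigma)$, by integration by parts.
- The term $A(x-x^\circ)$ contributes $O(\sigma W^*+\sigma^2)$.
- The stochastic integral is a Gaussian process with variance at most $C\sigma^2/g$, whose increments have standard deviation at most $C\sigma g^{-3/2}|t-t'|$. By the Gaussian maximal inequality, its supremum has second moment at most $C\sigma^2g^{-1}\log(1/g)$.

Thus $\mathbb E\|\hat B-B\|_0^2\le Cg^{2k}$. For $j\ge1$ this is $O(h^{2k+1})$, since $2k(2k+2j+1)/(2k+1)\ge2k+4/3$.

*Step 2: the local fits.* We may work on the event $\Xi=\{W^*\le h^{-1/4}\}$, whose complement has probability smaller than any power of $h$. On $\Xi$ we have $|x-x^\circ|\le h^{j+1}$, so Lemma 4 applies. It shows that $\hat A$ is an affine function of $\hat B$ with bounded slope in $\|\cdot\|_0$. By (9) and Step 1, it suffices to analyze $\hat A$ with $\hat B$ replaced by $B$. Then $Y_i$ depends only on $W$ and $U_0,\dots,U_i$.

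Put $\xi_i=h^{j+1/2}|\mathcal M_i(dW)|$ and $\xi=1+\max_i\xi_i$. Given the offsets, each $\xi_i$ is the norm of a centered Gaussian vector with bounded dimension and covariance. Hence $\mathbb E\xi_i^2\le C$ and $\mathbb E\xi^4\le C\log^2(1/h)$.

Let $Y^*$ be the Taylor polynomial of $A$ of degree $k-1$ at $s_i$. On the observation slots,
$$dr_{Y^*}=(A-Y^*)x\,dt+Bu_f\,dt+\sigma\,dW.$$
The middle term contributes $O(h^{-j-1}/\Omega)=O(h^k)$ to the moments. Minimality of $Y_i$ and Lemma 4b) give
$$|Y_i-A|\le C\big(h^k+\sigma h^{-j-1/2}\xi_i\big)\quad\text{for }|t-s_i|\le12bh.\tag{10}$$
For $j=0$ this gives $\mathbb E[1_\Xi\|\hat A-A\|_0^2]\le Cg^{2k}$. Since the error in (9) is bounded, c) follows.

*Step 3: the correction.* Let $j\ge1$, so that (10) is $O(h^k(1+\xi_i))$. Let $\zeta_{i,a}$ be the rows of $Z_i^\dagger$, so $\sum_az_{i,a}\zeta_{i,a}=I_n$. By Lemma 4a), $h^{-j}x=z_{i-2,a}+O(h)$ on $J_{i,a}$, and $\zeta_{i+1,a}=\zeta_{i,a}+O(h)$. Therefore
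$$\Lambda_i=\Gamma_i+\Gamma_i'+O(h^{k+2}\xi),$$
where
$$\Gamma_i=\frac1{\omega(U_i)}\sum_a\int_{J_{i,a}}(A-\tilde A)dt\ z_{i-2,a}\zeta_{i-2,a},\qquad
\Gamma_i'=\frac{\sigma h^{-j}}{\omega(U_i)}\sum_a\int_{J_{i,a}}dW\ \zeta_{i-2,a}.$$
In particular, $\|\hat A-A\|_0\le Ch^k\xi$.

Given the offsets, the $\Gamma_i'$ are independent and centered, with second moments $O(h^{2k+2})$.

Let $\mathcal F_i$ be generated by $W$, $\beta_0,\dots,\beta_{i+1}$ and $V_0,\dots,V_i$. Then $U_i$ is independent of $\mathcal F_{i-2}$. The event $\Xi$, the matrix $Z_{i-2}$ and the restriction of $\tilde A$ to $T_i\cup T_{i+1}$ are all $\mathcal F_{i-2}$-measurable. As $U_i$ ranges over its values, the phases of $J_{i,a}$ tile $T_i+o_ah$. Hence, on $\Xi$,
$$\bar\Gamma_i:=\mathbb E[\Gamma_i\mid\mathcal F_{i-2}]=\sum_a\int_{T_i+o_ah}(A-\tilde A)dt\ z_{i-2,a}\zeta_{i-2,a}.$$
The terms $1_\Xi(\Gamma_i-\bar\Gamma_i)$ form one martingale difference sequence for even $i$ and another for odd $i$. By (10), their second moments are $O(h^{2k+2})$.

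On the part of $T_i+o_ah$ that lies in $T_{i+1}$, change the index $i-2$ to $i-1$. This costs $O(h^{k+2}\xi)$ per cell. Summing over $a$ then gives, uniformly in $q$,
$$\sum_{3\le i\le q}\bar\Gamma_i=\int_0^{3bqh}(A-\tilde A)dt+O(h^{k+1}\xi).$$

Consequently, $\int_0^t(\hat A-A)$ is a partial sum of the terms $\Gamma_i-\bar\Gamma_i+\Gamma_i'$, up to $O(h^{k+1}\xi)$. There are $O(1/h)$ terms, so Doob's inequality yields
$$\mathbb E\Big[1_\Xi\sup_{0\le t\le T}\Big|\int_0^t(\hat A-A)\Big|^2\Big]\le Ch^{2k+1}.$$
Also $\mathbb E[1_\Xi\|\hat A-A\|_0^4]\le Ch^{4k}\log^2(1/h)\le Ch^{2k+1}$. Now (9) proves a). ∎

### F. Proof of Theorem 3

*Case 1: $j\le k$.* This follows from Theorem 1.

*Case 2: $j=k+1$.* Take $h=\delta^{1/(j+1)}$, $\Omega=\delta^{-2}$ and $N_0=\lceil h^{-1/2}\rceil$. Use (5) with only $N_0$ blocks, starting at phases $s_i=iT/N_0$, and with $\kappa/N_0$ in place of $\kappa$. Return the gain of any consistent plant in $\mathcal P$. Estimate (7) holds as before.

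By (6), all pulses together change $h^{-j}x^\circ$ on the observation slots by $O(\kappa)$. The columns of $Z_i$ for idle slots $2a$ and $0$ differ by
$$\frac\kappa{N_0}\big(\mathcal C_j^0(s_i)e_a+O(\rho+h)\big)+O(h),$$
where $\mathcal C_j^0$ is the nominal matrix and the implied constants are independent of $\rho$ and $\kappa$. For small $\rho$ and $\kappa$, (4) gives $\sigma_n(Z_i)\ge c/N_0$.

The function $\Delta_A$ is Lipschitz, and $h^{-j}x^\circ$ varies by $O(h)$ on each observation slot. Thus (7) gives $|\Delta_A(s_i)Z_i|\le C(h+\delta h^{-j})\le Ch$. Hence $\|\Delta_A\|_0\le C(N_0h+1/N_0)\to0$, and Lemma 1 applies.

*Case 3: $j\ge k+2$.* Now $d=n-r_{k+1}>L$. Fix $s$ inside $I$, and let $\Phi$ be the nominal transition matrix. Choose a constant $d\times n$ matrix $\Pi$ with orthonormal rows and $\Pi\Phi(0,s)\mathcal C_{k+1}(s)=0$. By (3), the smooth function $\Pi\Phi(0,t)B_0(t)$ vanishes at $s$ together with its first $k$ derivatives.

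Let $\varphi$ be smooth, supported in $(-2,2)$ and equal to $1$ on $[-1,1]$. Define, periodically,
$$B_1(t)=B_0(t)-\varphi\Big(\frac{t-s}h\Big)\Phi(t,0)\Pi^T\Pi\Phi(0,t)B_0(t).$$
Then $\|B_1-B_0\|_k=O(h)$. Fix $h$ so that this norm is at most $\rho/2$ and $[s-2h,s+2h]\subset I$.

Run any learner on $p_1=(A_0,B_1)$ with $w=0$. On $[s-h,s+h]$ we have $\Pi\Phi(0,t)B_1=0$, so $\Pi\Phi(0,t)x(t)$ is constant on each pass. There are at most $L<d$ such constants, and some unit vector $\eta\in\mathbb R^d$ is orthogonal to all of them. Put
$$S(t)=\chi\Big(\frac{t-s}h\Big)\Phi(0,t)^T\Pi^T\eta\eta^T\Pi\Phi(0,t).$$
Then $Sx=0$ on the record, so $p_2=(A_0+\epsilon P_{p_1}^{-1}S,B_1)$ produces the same record with $w=0$.

The bounds $\|S\|_k\le C$ and $\int\operatorname{tr}S\ge c$ are uniform in $\eta$. For a small $\epsilon$ independent of the learner, $p_2\in\mathcal P$, and Lemma 1b) gives $\|K_{p_2}-K_{p_1}\|_0\ge c\epsilon-C\epsilon^2>0$. Thus $\mathcal E_b(\delta)\ge\mathcal E_b(0)>0$. ∎
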